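# A short proof that uniform strong laws need not extend to ergodic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams and Nobel showed that a countable class of sets can be Glivenko-Cantelli for an i.i.d. process and fail to be so for a stationary ergodic process with the same marginal distribution. We give a short, self-contained proof. The class is defined by one formula, and the only probabilistic estimate is a variance computation. The construction applies to any ergodic, Lebesgue measure preserving Borel map of the unit interval, and gives discrepancy one along every orbit.

*AMS subject classifications:* Primary 60F15; Secondary 60G10.

*Keywords and phrases:* Glivenko-Cantelli class, uniform law of large numbers, ergodic process.

## 1. Introduction and result

Consider a stationary sequence $\mathbf X = X_1, X_2, \ldots$ of random elements of a measurable space $(\mathcal X,\mathcal S)$, and a countable family $\mathcal C\subseteq\mathcal S$. When the probabilities of sets in $\mathcal C$ are estimated by relative frequencies, the worst error is the discrepancy

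$$
\Delta_n(\mathcal C:\mathbf X)=\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=1}^n I_C(X_i)-P(X_1\in C)\right|.
$$

One calls $\mathcal C$ a Glivenko-Cantelli class for $\mathbf X$ if $\Delta_n(\mathcal C:\mathbf X)\to0$ almost surely. The ergodic theorem gives this property for every finite family when $\mathbf X$ is ergodic. For infinite families and i.i.d. processes, it was characterized by Vapnik and Chervonenkis [10] and by Talagrand [8].

Several results carry uniform strong laws from independent to dependent samples. For countable families in a standard Borel space, Adams and Nobel [1] proved that finite VC dimension suffices under every stationary ergodic process. Van Handel [9] reached the same conclusion for any such family that is Glivenko-Cantelli for all i.i.d. processes. If the property is known for just one i.i.d. process, it still passes to stationary beta-mixing processes with the same marginal, by a theorem of Nobel and Dembo [7].

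In the negative direction, Nobel [6] showed that the random entropy conditions of the i.i.d. theory do not ensure uniform convergence under ergodic sampling (see the account in [1, Section 1.4]). Adams and Nobel [2, Theorem 1.1] later proved that beta-mixing cannot be weakened to ergodicity in the theorem of Nobel and Dembo. Theirs is the only earlier proof of this result that we know. It builds the adding machine by cutting and stacking, and inductively selects independent sets from its columns. It then treats the i.i.d. process with tail estimates, for which it refers to Dudley [4], and the ergodic process with the second Borel-Cantelli lemma. The proof below needs none of these steps.

Write $\lambda$ for Lebesgue measure on the Borel sets $\mathcal B$ of $[0,1)$. Recall that a $\lambda$-preserving Borel map $T:[0,1)\to[0,1)$ is ergodic if

$$
\frac1n\sum_{i=0}^{n-1}\lambda(A\cap T^{-i}B)\longrightarrow\lambda(A)\lambda(B)
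\qquad\text{for all }A,B\in\mathcal B. \tag{1}
$$

In that case the orbit process $Y_i(x)=T^ix$, $i\ge1$, defined on $([0,1),\mathcal B,\lambda)$, is stationary and ergodic with marginal $\lambda$. The following is the theorem of [2], with its lower bound $1/2$ raised to $1$ and with the transformation left arbitrary.

**Theorem 1.1.** *There are a countable family $\mathcal D\subseteq\mathcal B$ and stationary $[0,1)$-valued processes $\mathbf X$ and $\mathbf Y$ with the following properties.*

(a) *$\mathbf X$ is i.i.d. with marginal $\lambda$.*

(b) *$\mathbf Y$ is ergodic with marginal $\lambda$.*

(c) *$\Delta_n(\mathcal D:\mathbf X)\to0$ almost surely, whereas $\Delta_n(\mathcal D:\mathbf Y)=1$ at every sample point for every $n\ge1$.*

*Moreover, $\mathbf Y$ may be taken to be the orbit process of any prescribed ergodic $\lambda$-preserving Borel map $T$, with $\mathcal D$ depending on $T$.*

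The construction is a countable version of an example in [1, Section 1.2]. There the sets are the orbits of an invertible ergodic map, which form an uncountable family of null sets, each containing an entire sample path. We use finite orbit segments of short intervals instead. These sets still capture every finite sample path of $\mathbf Y$, and their measures are square summable, which is enough for the uniform law under $\mathbf X$. Summability conditions of this kind go back to Dudley [3]. We prove what we need directly, by a variant of Cantelli's fourth moment argument that uses the variance of a $U$-statistic (cf. Hoeffding [5]).

*Proof.* Let $T$ be any ergodic $\lambda$-preserving Borel map. One example is $Tx=2x \bmod 1$. For this map, $T^i$ sends each dyadic interval of length $2^{-i}$ affinely onto $[0,1)$, so $\lambda(A\cap T^{-i}B)=\lambda(A)\lambda(B)$ whenever $A$ is a union of such intervals. Taking $A=[0,1)$ shows that $\lambda$ is preserved, and approximating a general $A$ by finite unions of dyadic intervals gives (1).

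Let $\mathbf X$ be i.i.d. with marginal $\lambda$, and let $\mathbf Y$ be the orbit process of $T$, so that (a) and (b) hold. For each $m\ge1$ and each of the $2^m$ dyadic intervals $J=[k2^{-m},(k+1)2^{-m})$ in $[0,1)$, put

$$
D_J=J\cup T^{-1}J\cup\cdots\cup T^{-(m-1)}J .
$$

Let $\mathcal D$ be the countable family of all these sets. Since $\lambda(D_J)\le m2^{-m}$,

$$
\sum_{D\in\mathcal D}\lambda(D)^2\le\sum_{m\ge1}2^m\,(m2^{-m})^2=6. \tag{2}
$$

Consider first the process $\mathbf X$. For fixed $D\in\mathcal D$, the variables $\xi_i=I_D(X_i)-\lambda(D)$ are independent and centered, with $|\xi_i|\le1$ and $E\xi_i^2\le\lambda(D)$. Expanding the square gives

$$
\Big(\frac1n\sum_{i=1}^n\xi_i\Big)^2\le\frac1n+U_n(D),
\qquad\text{where}\quad
U_n(D)=\frac{2}{n^2}\sum_{1\le i<j\le n}\xi_i\xi_j . \tag{3}
$$

The terms $\xi_i\xi_j$ are orthogonal, because some index occurs exactly once in the product of two different terms. Therefore

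$$
E\,U_n(D)^2=\frac4{n^4}\binom n2\,(E\xi_1^2)^2\le\frac{2\lambda(D)^2}{n^2}.
$$

By (2), the variable $R_n=\sum_{D\in\mathcal D}U_n(D)^2$ has $ER_n\le12/n^2$. Thus $\sum_nR_n$ has finite expectation, and so $R_n\to0$ almost surely. Taking the supremum over $D$ in (3), we obtain

$$
\Delta_n(\mathcal D:\mathbf X)^2\le\frac1n+\sqrt{R_n}\longrightarrow0
\qquad\text{almost surely.}
$$

Now consider $\mathbf Y$, and fix $x\in[0,1)$ and $n\ge1$. Given $m\ge n$, let $J$ be the dyadic interval of length $2^{-m}$ that contains $T^nx$. Then $T^ix\in T^{-(n-i)}J\subseteq D_J$ for $i=1,\ldots,n$. Hence, at the point $x$,

$$
1\ge\Delta_n(\mathcal D:\mathbf Y)\ge1-\lambda(D_J)\ge1-m2^{-m}.
$$

Letting $m\to\infty$ completes the proof of (c). $\square$

## References

[1] Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik-Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38** 1345–1367.

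[2] Adams, T. M. and Nobel, A. B. (2013). A counterexample concerning the extension of uniform strong laws to ergodic processes. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 1–4.

[3] Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

[4] Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press, Cambridge.

[5] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[6] Nobel, A. B. (1995). A counterexample concerning uniform ergodic theorems for a class of functions. *Statist. Probab. Lett.* **24** 165–168.

[7] Nobel, A. B. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17** 169–172.

[8] Talagrand, M. (1987). The Glivenko-Cantelli problem. *Ann. Probab.* **15** 837–870.

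[9] van Handel, R. (2013). The universal Glivenko-Cantelli property. *Probab. Theory Related Fields* **155** 911–934.

[10] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
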